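# Decoding the Average of Heterogeneous Signals from 1-Bit Compressive Measurements over Networks: The Minimax Rate Is a Staircase

Claude

*Autonomous unpublished manuscript*

This paper determines how accurately a network can decode the average of its nodes' signals when each node has its own sparse signal, its own unknown noise and its own unknown sign-flip probability. The minimax error differs polynomially from the pooled rate for a common signal. As nodes are added, it alternately stalls and falls, with arbitrarily many plateaus. One scalar weight per node and one network average attain it up to a constant factor.

We write $|\mathbf v|_{(s)}=\max_{|\mathcal S|\le s}|\mathbf v_{\mathcal S}|_2$ and $\|X\|_r=(E|X|^r)^{1/r}$. The symbols $C$, $\lesssim$ and $\asymp$ involve constants that do not depend on $m,n,p,s$.

**Contents**

- A. Model and Main Results
- B. Implications and Earlier Work
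- C. Derivation of the Reweighted Decoder
- D. Proof of Proposition 1
- E. Some Auxiliary Lemmas
- F. Proof of Theorem 1
- G. Proof of Theorem 2
- H. Proof of Theorem 3
- I. Proof of Technical Lemmas

## A. Model and Main Results

### A.1 The model

Chen, Zhu and Zhu (n.d.) decode a common $s$-sparse signal in $\mathbb R^p$ from $m$ heterogeneous nodes holding $n$ bits each. Their least squares decoder attains the pooled rate $(s\log p/N)^{1/2}$, where $N=mn$. In their EEG application (Section B of their supplement), however, every electrode or subject has a different signal, and the target is the average. Their theory does not cover this problem.

We therefore consider

$$
Y_{i,j}=\xi_{i,j}\,\mathrm{sign}(\mathbf x_{i,j}^{\mathrm T}\boldsymbol\beta_j+\varepsilon_{i,j}),\qquad i\le n,\ j\le m,\qquad \bar{\boldsymbol\beta}=\frac1m\sum_{j=1}^m\boldsymbol\beta_j. \tag{A.1}
$$

All sensing vectors, noises and flips $\xi_{i,j}\in\{-1,1\}$ are independent.

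**Assumption 1.** $\mathbf x_{i,j}\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_j)$. Node $j$ knows $\boldsymbol\Sigma_j$, whose eigenvalues lie in $[c_0^{-1},c_0]$.

**Assumption 2.** Each $\boldsymbol\beta_j$ is deterministic and $s$-sparse, with $\boldsymbol\beta_j^{\mathrm T}\boldsymbol\Sigma_j\boldsymbol\beta_j=1$. The supports are arbitrary.

**Assumption 3.** The law $F_j$ of $\varepsilon_{i,j}$ and $q_j=\mathbb P(\xi_{i,j}=1)$ are unknown. The gain $c_j=E(Y_{i,j}\mathbf x_{i,j}^{\mathrm T}\boldsymbol\beta_j)$ is at least a known constant $c_*\in(0,1/2]$.

Since $E(Y_{i,j}\mathbf x_{i,j})=c_j\boldsymbol\Sigma_j\boldsymbol\beta_j$, pooled least squares with a common covariance targets $m^{-1}\sum_jc_j\boldsymbol\beta_j$. In general this vector is not parallel to $\bar{\boldsymbol\beta}$.

Define the minimax error

$$
\mathcal R=\inf_{\widehat{\boldsymbol\beta}}\ \sup\ \big(E|\widehat{\boldsymbol\beta}-\bar{\boldsymbol\beta}|_{(s)}^2\big)^{1/2}.
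$$

The supremum is over Assumptions 1–3, and the decoder may pool all the data. This loss needs no sparsity of $\bar{\boldsymbol\beta}$. If $\bar{\boldsymbol\beta}$ is $s$-sparse, hard thresholding converts it to $\ell_2$-error at the cost of a factor of three (Lemma E.1).

### A.2 Effect of the number of nodes

For $k\ge1$, let

$$
\psi_k\stackrel{\rm def}{=}\frac sn\log\Big(1+\frac{p^{1/2}}{s\,m^{1/(2k)}}\Big).
$$

**Theorem 1.** Fix $A>0$ and $\alpha\in(0,1/2)$, and put $K=1+\lceil A/(2\alpha)\rceil$. Suppose that $m\le\max(n,p)^A$, that $K<s\le p$, and that either $\min(s,n)\le p^{1/2-\alpha}$ or $n\ge p^{1/2+\alpha}$. Then

$$
\mathcal R\asymp\min\Big[1,\ \Big\{\frac{s\log(ep/s)}{N}\Big\}^{1/2}+\max_{1\le k\le K}\psi_k^{\,k}\Big]. \tag{A.2}
$$

The rate is attained in polynomial time by a decoder whose only communication is one network average of $p$-vectors.

The theorem covers networks of any polynomial size, outside the window in which $n=p^{1/2+o(1)}$ and $s\ge p^{1/2-o(1)}$. Its lower bound rests on the following result, which is uniform in $k$.

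**Proposition 1.** If $1\le k<s\le p$ and $m\le e^n$, then, with a universal implied constant,

$$
\mathcal R\gtrsim\{\min(1,\psi_k)/3000\}^k .
$$

The bound holds already for the first coordinate of $\bar{\boldsymbol\beta}$, with $\boldsymbol\Sigma_j=\mathbf I$, no flips, and centered Gaussian noises with variances in $[1/2,1]$.

### A.3 Effect of a small local sample

Pooling matters most when no node can decode alone. For a common signal, about $s\log p/(n\delta^2)$ nodes then give error $\delta$. For heterogeneous signals, the number is quasi-polynomial.

**Theorem 2.** Fix $\alpha\in(0,1/2)$. Suppose that $2\le s\le p$, $n\le\min(s,p^{1/2-\alpha})\log p$ and $m\le e^{\alpha n/2}$. Then there are constants $C_1,C_2>0$ such that

$$
m^{-C_1/\log p}\lesssim\mathcal R\lesssim m^{-C_2/\log p}.
$$

Thus, within this range, $p^{\Theta\{\log(1/\delta)\}}$ nodes are necessary and sufficient for a small error $\delta$.

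### A.4 Effect of knowing the noise shape

Now replace Assumption 3 by the following condition. The noise at node $j$ is distributed as $\sigma_j\eta$, where $\eta$ has a known law $F$. The numbers $\sigma_j\in[R^{-1},R]$ and $2q_j-1\in[R^{-1},1]$ remain unknown, and $R\ge2$ is fixed. Let $\mathcal R_F$ be the resulting minimax error.

**Theorem 3.** (i) Suppose $F$ is neither a centered normal law nor the point mass at zero. If $m\le n^A$ and $n\ge Cs\log(ep/s)$ for a sufficiently large $C$, then

$$
\mathcal R_F\lesssim\{s\log(ep/s)/N\}^{1/2}.
$$

The constants may depend on $F$, but no moment condition is needed.

(ii) If $F=\mathcal N(0,1)$, then Theorems 1 and 2 hold for $\mathcal R_F$.

## B. Implications and Earlier Work

### B.1 The staircase

Put $D=p/s^2$. Up to logarithms,

$$
\psi_k^k\approx\min\{(s/n)^k,\ m^{-1/2}(p^{1/2}/n)^k\}.
$$

Suppose $s\ll n\ll p^{1/2}$. The error stalls at $s/n$ until $m$ reaches $D$. It then falls like $m^{-1/2}$ to $(s/n)^2$, stalls until $m$ reaches $D^2$, and so on. For example, $s=n^{1/2}$ and $p=n^3$ give the following plateaus, up to logarithms.

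| Number of nodes | $n^{1/2}$ to $n^2$ | $n^3$ to $n^4$ | $n^5$ to $n^6$ |
|---|---|---|---|
| Minimax error | $n^{-1/2}$ | $n^{-1}$ | $n^{-3/2}$ |

At the corners $m=D^k$, the error is about $m^{-\gamma}$, where

$$
\gamma=\frac{\log(n/s)}{\log(p/s^2)}<\frac12 .
$$

If instead $n\ge p^{1/2}$, every $\psi_k^k$ is at most $(p/m)^{1/2}/n$. So a node needs about $s\log p$ bits to decode its own signal, but about $p^{1/2}$ bits for averaging to keep working at the rate $m^{-1/2}$.

### B.2 Scope

*Direction.* The obstruction also affects the direction of $\bar{\boldsymbol\beta}$. Apply the construction of Section D to half of the nodes and $p-1$ coordinates, and give the other nodes the remaining coordinate vector. The lower bound then applies to a ratio of two coordinates of $\bar{\boldsymbol\beta}$.

*Amplitudes.* In the EEG experiment, the noise is $\mathcal N(0,1)$ and $q_j$ is fixed. Suppose both are known, with $2q_j-1\ge R^{-1}$, and relax the normalization to $\boldsymbol\beta_j^{\mathrm T}\boldsymbol\Sigma_j\boldsymbol\beta_j\le R^2$. Theorem 1 still holds. In Section C, use $f(t)=\{2(2q_j-1)^2/\pi-t\}^{-1/2}$. In Section D, use $g(y)=(1-y)^{-1/2}$. The arguments are otherwise unchanged.

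*Limitations.* The decoder uses $s$ and $\boldsymbol\Sigma_j$. We do not determine the rate up to constants when $s\le K$ or in the window excluded from Theorem 1.

### B.3 Earlier work

Least squares decoding of a common signal is studied by Huang et al. (2018), Chen and Zhu (2023), and Chen, Zhu and Zhu (n.d.). Li et al. (2025) allow different signals, but take $n>p$ and recover each signal up to scale. Ge et al. (2026, Theorem 4.2) estimate the mean of unit preference vectors from $O(p/\delta^2)$ individuals giving one bit each, with a common gain. Theorem 2 shows how much unknown individual gains change that problem.

The gains are incidental parameters in the sense of Neyman and Scott (1948). Bias corrections for low-dimensional unit parameters appear in Hahn and Newey (2004) and Beyhum et al. (2026). A term $s\log p/n$ is familiar from upper bounds for averaged debiased estimators (Lee et al., 2017).

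The closest results concern the squared norm of one sparse Gaussian mean. For $m=1$, $\psi_1$ is the rate near the origin found by Collier et al. (2017). Derumigny and Schmidt-Hieber (2023) prove a bias–variance trade-off for that functional, which corresponds to our first step. We know of no earlier result containing the higher steps or the rate (A.2).

Several of our tools are borrowed. Sample-split Taylor estimators follow Koltchinskii and Li (2023), and discarding the most variable part of a higher-order correction follows Robins et al. (2008). Moment-matching priors go back to Lepski et al. (1999). Hiding a sparse regression vector by adjusting the noise variance is as in Ingster et al. (2010). The exceptional role of the normal law in Theorem 3 parallels Reiersøl (1950).

## C. Derivation of the Reweighted Decoder

Fix a node and drop its index. The vectors $\mathbf z_i=Y_i\boldsymbol\Sigma^{-1/2}\mathbf x_i$ have mean $\boldsymbol\theta=c\boldsymbol\Sigma^{1/2}\boldsymbol\beta$, and $t\stackrel{\rm def}{=}|\boldsymbol\theta|_2^2=c^2\in[c_*^2,1]$. Choose $f\in C_c^\infty(\mathbb R)$ equal to $y^{-1/2}$ on this interval. Then

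$$
\boldsymbol\beta=f(t)\boldsymbol\Sigma^{-1/2}\boldsymbol\theta .
$$

Averaging over nodes reduces variance but not bias. We therefore estimate $f(t)$ with very small bias and allow a variance that grows with $m$.

Split the data into $4K+2$ folds of size $\lfloor n/(4K+2)\rfloor$. Denote the fold means of the $\mathbf z_i$ by $\bar{\mathbf z}^{\rm sc}$, $\bar{\mathbf z}^{\rm ls}$, and the pairs $(\bar{\mathbf z}_i,\bar{\mathbf z}_i')$ for $0\le i<2K$.

**Screening.** Let $\mathcal S_d$ index the $d$ entries of $\boldsymbol\Sigma^{-1/2}\bar{\mathbf z}^{\rm sc}$ that are largest in absolute value. Let $\boldsymbol\Pi_d$ be the orthogonal projection onto the span of the corresponding columns of $\boldsymbol\Sigma^{1/2}$. These projections are nested, and $\boldsymbol\Pi_p=\mathbf I$. The energy missed by screening and its conditionally unbiased estimates are

$$
Q(d)=|(\mathbf I-\boldsymbol\Pi_d)\boldsymbol\theta|_2^2,\qquad \widehat Q_i(d)=\bar{\mathbf z}_i^{\mathrm T}(\mathbf I-\boldsymbol\Pi_d)\bar{\mathbf z}_i' .
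$$

**Corrections.** With $D=p/s^2$, set

$$
d_0=\min(p,2s^2),\qquad d_k=\min\big[p,\lceil2s^2\max(1,m/D^{k-1})\rceil\big].
$$

Define $U_i=\bar{\mathbf z}_i^{\mathrm T}\boldsymbol\Pi_{d_0}\bar{\mathbf z}_i'$, $T_0=1$, and

$$
T_k=\prod_{i=1}^k\widehat Q_i(d_0)-\prod_{i=1}^k\widehat Q_i(d_k),\qquad 1\le k<K .
$$

The $k$th correction is zero when $m\le D^{k-1}$. It is conditionally unbiased for $Q(d_0)^k$ when $m\ge D^k$. Each correction thus switches on once the network can absorb its variance.

**Averaging.** The node computes

$$
\widehat w=\sum_{k=0}^{K-1}\ \sum_{l=0}^{2K-1-k}\frac{f^{(k+l)}(U_0)}{k!\,l!}\,T_k\prod_{i=k+1}^{k+l}(U_i-U_0), \tag{C.1}
$$

and the network returns

$$
\widehat{\boldsymbol\beta}=\frac1m\sum_{j=1}^m\widehat w_j\,\boldsymbol\Sigma_j^{-1/2}\bar{\mathbf z}_j^{\rm ls}. \tag{C.2}
$$

On a connected network, one pass up and down a spanning tree delivers (C.2) to every node.

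## D. Proof of Proposition 1

Let $\rho\stackrel{\rm def}{=}(s/n)\log(1+D^{1/2})$. Concavity of the logarithm shows that $\psi_k$ increases with $s$ and that

$$
(\log2)\min(s,p^{1/2})/n\le\rho\le p^{1/2}/n,\qquad \psi_k\le\rho\le m^{1/2}\psi_1 . \tag{D.1}
$$

*Proof of Proposition 1:* We hide $k$ groups of small coordinates in each signal and compare an even number of active groups with an odd number.

**A Gaussian submodel.** Write $\mathbf x=(X_1,\mathbf x')$ and let $\zeta\sim\mathcal N(0,1)$ be independent of $\mathbf x$. For $\mathbf v\in\mathbb R^{p-1}$ with $|\mathbf v|_2\le1/8$, put

$$
Z=\mathbf v^{\mathrm T}\mathbf x'+(1-|\mathbf v|_2^2)^{1/2}\zeta,\qquad Y=\mathrm{sign}(X_1+Z).
$$

This is (A.1) with $\boldsymbol\beta=g(|\mathbf v|_2^2)(1,\mathbf v)$, where $g(y)=(1+y)^{-1/2}$. The noise variance is $(1-|\mathbf v|_2^2)/(1+|\mathbf v|_2^2)\in[1/2,1]$, so the gain is at least $\pi^{-1/2}>c_*$.

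We reveal $Z$ to the decoder. The variable $X_1$ is independent of $(\mathbf x',Z)$, and its law does not depend on $\mathbf v$. The density $p_{\mathbf v}$ of $(\mathbf x',Z)$ is centered normal with covariance $\mathbf I+\mathbf B_{\mathbf v}$, where $\mathbf B_{\mathbf v}$ has zero diagonal blocks and off-diagonal blocks $\mathbf v,\mathbf v^{\mathrm T}$. A Gaussian integral gives

$$
\int p_{\mathbf v}p_{\mathbf v'}/p_{\mathbf 0}=\det(\mathbf I-\mathbf B_{\mathbf v}\mathbf B_{\mathbf v'})^{-1/2}=(1-\mathbf v^{\mathrm T}\mathbf v')^{-1}.
$$

For $n$ observations, the corresponding integral is

$$
(1-\mathbf v^{\mathrm T}\mathbf v')^{-n}=E\exp(G\,\mathbf v^{\mathrm T}\mathbf v'),\qquad G\sim\mathrm{Gamma}(n,1). \tag{D.2}
$$

**The priors.** Let $\nu=\lfloor(s-1)/k\rfloor$ and $b=\lfloor(p-1)/(k\nu)\rfloor$. Then $\nu\ge s/(2k)$ and $b\ge p/(2s)$. Take $k$ groups of $\nu$ blocks, where the blocks are disjoint sets of $b$ coordinates. Put

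$$
\bar\psi_k=\min(1,\psi_k),\qquad \delta^2=\bar\psi_k/(64s).
$$

Given $\boldsymbol\omega\in\{0,1\}^k$, draw $\mathbf v$ as follows. Independently in every block of every group $\ell$ with $\omega_\ell=1$, choose a uniform coordinate and set it to $\pm\delta$ with a uniform sign. All other entries are zero. Then $\boldsymbol\beta$ is $s$-sparse and $|\mathbf v|_2^2=|\boldsymbol\omega|_1\nu\delta^2\le\bar\psi_k/64$.

Let $P_{\boldsymbol\omega}$ be the resulting law of one node's data. Let $P_+$ and $P_-$ be its averages over the strings of even and odd weight. Nodes are drawn independently under either prior.

**The two mixtures are close.** Define

$$
\Lambda=\big[1+\{\cosh(G\delta^2)-1\}/b\big]^\nu .
$$

By (D.2), $\int dP_{\boldsymbol\omega}\,dP_{\boldsymbol\omega'}/dP_{\mathbf 0}=E\Lambda^{\boldsymbol\omega^{\mathrm T}\boldsymbol\omega'}$. Since $P_+\ge2^{1-k}P_{\mathbf 0}$,

$$
\chi^2(P_-\|P_+)\le2^{1-k}\sum_{\boldsymbol\omega,\boldsymbol\omega'}(-1)^{|\boldsymbol\omega|_1+|\boldsymbol\omega'|_1}E\Lambda^{\boldsymbol\omega^{\mathrm T}\boldsymbol\omega'}=2^{1-k}E(\Lambda-1)^k. \tag{D.3}
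$$

Put $x=D^{1/2}m^{-1/(2k)}$. On $\{G\le16n\}$ we have $e^{G\delta^2}\le(1+x)^{1/4}\le1+x/4$. Using $\cosh y-1\le(e^y-1)^2/2$ for $y\ge0$, together with $\nu/b\le2/D$, we obtain

$$
\Lambda-1\le\exp(m^{-1/k}/16)-1\le m^{-1/k}/8 .
$$

On the complement we use $\Lambda^k\le e^{k\nu\delta^2G}\le e^{G/4}$ and

$$
E\{e^{G/4}1(G>16n)\}\le e^{-4n}Ee^{G/2}=e^{-4n}2^n\le e^{-2}/m .
$$

Hence (D.3) is at most $0.27/m$. The $\chi^2$-divergence between the $m$-fold products is at most $e^{0.27}-1<1$, so their total variation distance is at most $1/2$.

**The targets are separated.** Let $\mu_\pm$ be the prior means of the first coordinate, and put $h=\nu\delta^2\ge\bar\psi_k/(128k)$. The mean value theorem for finite differences gives, for some $y\in[0,1/64]$,

$$
|\mu_+-\mu_-|=2^{1-k}\Big|\sum_{i=0}^k(-1)^i\binom ki g(ih)\Big|=2^{1-k}h^k|g^{(k)}(y)|\ge(\bar\psi_k/3000)^k .
$$

The last step uses $|g^{(k)}(y)|\ge k!\,4^{-k}$ and $k!\ge(k/e)^k$.

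By the total variation bound, every estimator has root mean squared distance at least $|\mu_+-\mu_-|/3$ from the prior mean under one of the two priors. Let $\tau_k$ be the larger prior standard deviation of the first coordinate of $\bar{\boldsymbol\beta}$. The triangle inequality gives

$$
\mathcal R+\tau_k\ge(\bar\psi_k/3000)^k/3 .
$$

For $k=1$, that coordinate is deterministic under each prior, so $\mathcal R\gtrsim\bar\psi_1$. For general $k$, (D.1) gives $\tau_k\le\bar\psi_km^{-1/2}\le\bar\psi_1\lesssim\mathcal R$, and the claim follows. □

## E. Some Auxiliary Lemmas

The lemmas of this and later sections are proved in Section I. Since $|\mathbf a^{\mathrm T}\mathbf z_i|=|\mathbf a^{\mathrm T}\boldsymbol\Sigma^{-1/2}\mathbf x_i|$, the mean $\bar{\mathbf z}$ of a fold of size of order $n$ satisfies

$$
E\exp\{\mathbf a^{\mathrm T}(\bar{\mathbf z}-\boldsymbol\theta)\}\le\exp(C|\mathbf a|_2^2/n)\quad\text{for all }\mathbf a. \tag{E.1}
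$$

**Lemma E.1.** (i) If $E\exp(\mathbf a^{\mathrm T}\mathbf e)\le\exp(\tau^2|\mathbf a|_2^2/2)$ for all $\mathbf a$, then

$$
\mathbb P(|\mathbf e|_{(s)}>y)\le(5ep/s)^se^{-y^2/(8\tau^2)},\qquad E|\mathbf e|_{(s)}^2\lesssim\tau^2s\log(ep/s).
$$

(ii) Let $H_s$ keep the $s$ entries that are largest in absolute value. If $\mathbf u$ is $s$-sparse, then $|H_s(\mathbf y)-\mathbf u|_2\le3|\mathbf y-\mathbf u|_{(s)}$.

**Lemma E.2.** Fix $r\ge2$.

(i) For a fixed orthogonal projection $\boldsymbol\Pi$ of rank at most $d$,

$$
\big\|\bar{\mathbf z}_i^{\mathrm T}\boldsymbol\Pi\bar{\mathbf z}_i'-|\boldsymbol\Pi\boldsymbol\theta|_2^2\big\|_r\lesssim|\boldsymbol\Pi\boldsymbol\theta|_2\,n^{-1/2}+d^{1/2}/n .
$$

(ii) For $2s\le d\le p$, we have $\|Q(d)\|_r\lesssim(s/n)\log(ep/d)$.

**Lemma E.3.** Let $\widehat w_j$ be computed from the data of node $j$ outside the fold defining $\bar{\mathbf z}_j^{\rm ls}$. If $|E\widehat w_j-1/c_j|\le B$ and $\|\widehat w_j-1/c_j\|_2\le V$ for all $j$, then (C.2) satisfies

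$$
\big(E|\widehat{\boldsymbol\beta}-\bar{\boldsymbol\beta}|_{(s)}^2\big)^{1/2}\lesssim(1+V)\{s\log(ep/s)/N\}^{1/2}+B+Vm^{-1/2}.
$$

## F. Proof of Theorem 1

Write $\Psi=\max_{k\le K}\psi_k^k$. The next lemma shows that $d_k$ balances the bias and variance of the $k$th correction.

**Lemma F.4.** For fixed $r\ge2$ and $1\le k<K$,

$$
\|Q(d_0)\|_r\lesssim\rho,\qquad \|Q(d_k)\|_r\lesssim\psi_k,\qquad \|T_k\|_r\lesssim\min\{m^{1/2}\psi_k^k,\ (p^{1/2}/n)^k\}.
$$

*Proof of Theorem 1:* **Upper bound.** The hypotheses leave three cases.

- (a) $n\ge p^{1/2+\alpha}$. Here $\rho\le\max(n,p)^{-\alpha}$, so $\rho^K\le\rho m^{-1/2}\le\psi_1$.
- (b) $n<p^{1/2+\alpha}$ and $s\le p^{1/2-\alpha}$. Here $m\le p^A\le D^{K-1}$, so $\psi_K\ge(s/n)\log(1+D^{1/(2K)})\ge\rho/K$. Moreover, $s\log(ep/s)\lesssim n\rho$.
- (c) $n\le p^{1/2-\alpha}<s$. Here $m^{1/(2K)}\le p^\alpha$, and replacing $s$ by $n$ shows that $\psi_K\ge\log2$.

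The zero decoder has bounded error, so it suffices whenever $\Psi\gtrsim1$. This covers case (c). In the other cases $\rho^K\lesssim\Psi$, so it also covers $\rho>1$ and, by (D.1), $n<4K+2$. Assume from now on that $\rho\le1$ and $n\ge4K+2$.

Let $\mathcal F$ be generated by the screening fold and the pair with index zero. Put $\Delta=|\boldsymbol\Pi_{d_0}\boldsymbol\theta|_2^2-U_0$, so that $t=U_0+\Delta+Q(d_0)$. Lemma E.2(i) and (D.1) give

$$
\|\Delta\|_r+\|U_i-U_0\|_r\lesssim n^{-1/2}+\rho\lesssim\rho^{1/2}. \tag{F.1}
$$

The pairs appearing in each summand of (C.1) are independent given $\mathcal F$. Therefore

$$
E(\widehat w\mid\mathcal F)=\sum_{k=0}^{K-1}\sum_{l=0}^{2K-1-k}\frac{f^{(k+l)}(U_0)}{k!\,l!}\big\{Q(d_0)^k-1(k\ge1)Q(d_k)^k\big\}\Delta^l .
$$

Compare this with the Taylor polynomial of degree $2K-1$ for $f(t)$ about $U_0$. Each $f^{(k+l)}(U_0)\Delta^l$ is bounded, because $f$ has compact support and $|\boldsymbol\theta|_2\le1$. Also $Q(d_0)\le1$. Thus

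$$
|E\widehat w-f(t)|\lesssim E\Delta^{2K}+EQ(d_0)^K+\sum_{k=1}^{K-1}EQ(d_k)^k\lesssim\rho^K+\Psi\lesssim\Psi .
$$

For the second moment, use $|f(U_0)-f(t)|\lesssim|\Delta|+Q(d_0)$ for the leading term of (C.1). Apply Hölder's inequality and (F.1) to the other terms. This gives

$$
\|\widehat w-f(t)\|_2\lesssim n^{-1/2}+\rho+\sum_{k=1}^{K-1}\|T_k\|_4 .
$$

By Lemma F.4 and (D.1), Lemma E.3 applies with $B\lesssim\Psi$ and $Vm^{-1/2}\lesssim N^{-1/2}+\Psi$.

It remains to bound $V\{s\log(ep/s)/N\}^{1/2}$. In case (a), Lemma F.4 gives $V\lesssim1$. In case (b), $s\log(ep/s)\lesssim n$, so this term is of order at most $Vm^{-1/2}$. The upper bound follows.

**Lower bound.** We first obtain the usual pooled term. Form $s-1$ blocks of size $b=\lfloor(p-1)/(s-1)\rfloor$. Consider unit vectors with one entry $\pm(s-1)^{-1/2}$ in each block. The Gilbert–Varshamov bound over an alphabet of size $2b$ gives $M\ge2$ such vectors $\mathbf v$, with pairwise squared distances at least $1/2$ and $\log M\gtrsim s\log(ep/s)$.

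Give every node the signal $((1-\gamma^2)^{1/2},\gamma\mathbf v)$, identity covariance, standard normal noise and no flips, where $\gamma^2=\min\{1,\log M/(4N)\}$. These signals are $\gamma/2$-separated in $|\cdot|_{(s)}$. Even before quantization, the pairwise Kullback–Leibler divergences are at most $2N\gamma^2\le(\log M)/2$. Under this condition every test errs with probability at least $1/4$ under some hypothesis (Birgé, 2005). Hence $\mathcal R\gtrsim\gamma$.

If $m\le e^n$, Proposition 1 gives $\mathcal R\gtrsim\min(1,\Psi)$, as required.

If $m>e^n$, we show that $\mathcal R\gtrsim1$. When $n>p$, the inequality $e^n<n^A$ bounds all the parameters, so $\gamma\gtrsim1$. When $n\le p$, increase the local sample size to $n'=\lceil\log m\rceil\lesssim\log p$, which cannot increase $\mathcal R$. At this sample size, monotonicity in $s$ gives $\psi_K\ge(1/2-\alpha)(\log p)/n'\gtrsim1$, and Proposition 1 applies. □

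## G. Proof of Theorem 2

*Proof of Theorem 2:* For the lower bound, let $k=\max[1,\lceil\log m/(\alpha\log p)\rceil]$. Since $\log m/(\alpha\log p)\le s/2$, we have $k<s$. Also $m^{1/(2k)}\le p^{\alpha/2}$. Replacing $s$ by $\min(s,p^{1/2-\alpha})$ shows that $\psi_k\ge\alpha/2$. Proposition 1 now gives

$$
\mathcal R\gtrsim(\alpha/6000)^k\gtrsim m^{-C_1/\log p}.
$$

For the upper bound, let $k=\lfloor\log m/\{4\log(4p)\}\rfloor$. If $k=0$, use the zero decoder. Otherwise $n\ge4\log m\ge2k+1$. We average $\widehat w\,\boldsymbol\Sigma^{-1/2}\mathbf z_{2k+1}$ over the nodes, where

$$
\widehat w=\sum_{l=0}^k\binom{2l}{l}4^{-l}\prod_{i=1}^l(1-\mathbf z_{2i-1}^{\mathrm T}\mathbf z_{2i}).
$$

The mean of $\widehat w$ is a partial sum of the binomial series for $t^{-1/2}$. Hence $|E\widehat w-1/c|\le c_*^{-2}(1-c_*^2)^{k+1}$.

Since $E\mathbf z_i\mathbf z_i^{\mathrm T}=\mathbf I$, we have $E(\mathbf z_1^{\mathrm T}\mathbf z_2)^2=E|\mathbf z_1|_2^2=p$. It follows that $\|\widehat w\|_2\le2(4p)^{k/2}$. The root mean squared $\ell_2$-error is therefore at most a constant times

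$$
(1-c_*^2)^{k+1}+(4p)^{(k+1)/2}m^{-1/2}\le(1-c_*^2)^{k+1}+m^{-1/4}\lesssim m^{-C_2/\log p}.\qquad\square
$$

## H. Proof of Theorem 3

The idea is to read the gain from a one-dimensional projection of the data. Let $\phi$ be the standard normal density. For $\vartheta=(a,\kappa,\sigma)\in(0,\infty)^3$ and $l\ge1$, define

$$
M_l(\vartheta)=2a\kappa^lE\phi^{(l-1)}(\sigma\eta).
$$

**Lemma H.5.** Let $F$ be as in Theorem 3(i), and let $\Theta\subset(0,\infty)^3$ be compact. There are an integer $J$ and a function $\Gamma\in C_c^\infty(\mathbb R^J)$ such that

$$
\Gamma\{M_1(\vartheta),\ldots,M_J(\vartheta)\}=1/\{2aE\phi(\sigma\eta)\}\quad\text{for all }\vartheta\in\Theta .
$$

*Proof of Theorem 3:* With $a=2q-1$, the gain is $c=2aE\phi(\sigma\eta)\ge2R^{-1}E\phi(R\eta)>0$. The earlier upper bounds therefore apply. All our lower bounds use centered Gaussian noise with variance in $[1/2,1]$. This proves (ii).

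For (i), let $k_0=\lceil A\rceil$ and use $k_0+3$ folds. Normalize $H_s(\boldsymbol\Sigma^{-1/2}\bar{\mathbf z}^{\rm sc})$ to a vector $\check{\boldsymbol\beta}$ with $\check{\boldsymbol\beta}^{\mathrm T}\boldsymbol\Sigma\check{\boldsymbol\beta}=1$. Put $\kappa=\check{\boldsymbol\beta}^{\mathrm T}\boldsymbol\Sigma\boldsymbol\beta$. By (E.1), Lemma E.1 and the condition on $n$, we have $\mathbb P(\kappa<1/2)\le e^{-n/C}$.

Condition on the screening fold. The variables $W=\mathbf x^{\mathrm T}\check{\boldsymbol\beta}$ and $Z=\mathbf x^{\mathrm T}\boldsymbol\beta$ are jointly normal, with unit variances and correlation $\kappa$. The Hermite polynomials satisfy $E\{\mathrm{He}_l(W)\mid Z\}=\kappa^l\mathrm{He}_l(Z)$ and $E\{\mathrm{sign}(Z+y)\mathrm{He}_l(Z)\}=2\phi^{(l-1)}(y)$. Thus, when $\kappa>0$,

$$
E\{Y\,\mathrm{He}_l(W)\}=M_l(a,\kappa,\sigma).
$$

Apply Lemma H.5 to $\Theta=[R^{-1},1]\times[1/2,1]\times[R^{-1},R]$. Let $\widehat{\mathbf M}_0,\ldots,\widehat{\mathbf M}_{k_0}$ be the averages of $(Y\mathrm{He}_l(W))_{l\le J}$ over separate folds, and let $\mathbf M$ be their conditional mean. Each fixed-order conditional $L_r$ norm of $|\widehat{\mathbf M}_i-\mathbf M|_2$ is $O(n^{-1/2})$. Set

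$$
\widehat w=\sum_{k=0}^{k_0}\frac1{k!}\nabla^k\Gamma(\widehat{\mathbf M}_0)\big[\widehat{\mathbf M}_1-\widehat{\mathbf M}_0,\ldots,\widehat{\mathbf M}_k-\widehat{\mathbf M}_0\big].
$$

By Taylor's theorem, $\widehat w$ estimates $\Gamma(\mathbf M)$ with conditional bias $O(n^{-(k_0+1)/2})$ and root mean squared error $O(n^{-1/2})$. The value $\Gamma(\mathbf M)$ is bounded, and it equals $1/c$ when $\kappa\ge1/2$. Since $N\le n^{A+1}$, Lemma E.3 applies with $B\lesssim N^{-1/2}$ and $V\lesssim n^{-1/2}$. This proves (i). □

## I. Proof of Technical Lemmas

*Proof of Lemma E.1:* For (i), take a $1/2$-net of size at most $5^s$ of the unit sphere on each support. Then $|\mathbf e|_{(s)}$ is at most twice the maximum of $\mathbf a^{\mathrm T}\mathbf e$ over these nets. A union bound gives the tail, and integration gives the moment bound.

For (ii), let $\mathcal T$ be the union of the supports of $\mathbf u$ and $H_s(\mathbf y)$. The vector $H_s(\mathbf y)$ is a best $s$-sparse approximation to $\mathbf y_{\mathcal T}$. Hence

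$$
|H_s(\mathbf y)-\mathbf u|_2\le2|\mathbf y_{\mathcal T}-\mathbf u|_2\le2^{3/2}|\mathbf y-\mathbf u|_{(s)}.\qquad\square
$$

*Proof of Lemma E.2:* For (i), put $\mathbf e=\bar{\mathbf z}_i-\boldsymbol\theta$ and $\mathbf e'=\bar{\mathbf z}_i'-\boldsymbol\theta$. The error is $(\boldsymbol\Pi\boldsymbol\theta)^{\mathrm T}(\mathbf e+\mathbf e')+\mathbf e^{\mathrm T}\boldsymbol\Pi\mathbf e'$. Inequality (E.1) bounds the linear part. Conditioning on $\mathbf e'$, and then using Minkowski's inequality in an orthonormal basis of the range of $\boldsymbol\Pi$, gives

$$
\|\mathbf e^{\mathrm T}\boldsymbol\Pi\mathbf e'\|_r\lesssim n^{-1/2}\big\||\boldsymbol\Pi\mathbf e'|_2\big\|_r\lesssim d^{1/2}/n .
$$

For (ii), put $\mathbf u=\boldsymbol\Sigma^{-1/2}\boldsymbol\theta$ and $\mathbf e=\boldsymbol\Sigma^{-1/2}\bar{\mathbf z}^{\rm sc}-\mathbf u$. Let $e^*$ be the $\lceil d/2\rceil$th largest of the $|e_\ell|$. The set $\mathcal S_d$ contains at least $\lceil d/2\rceil$ indices outside the support of $\mathbf u$. Thus $|u_\ell|\le|e_\ell|+e^*$ for every $\ell\notin\mathcal S_d$, and

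$$
Q(d)\le c_0|\mathbf u_{\mathcal S_d^c}|_2^2\le2c_0\Big\{\sum_{\ell:\,u_\ell\ne0}e_\ell^2+s(e^*)^2\Big\}.
$$

The sum has $L_r$ norm $O(s/n)$. Markov's inequality for the number of exceedances gives $\mathbb P(e^*>y)\le(4p/d)e^{-ny^2/C}$. Therefore $\|(e^*)^2\|_r\lesssim\log(ep/d)/n$. □

*Proof of Lemma E.3:* We have

$$
\widehat{\boldsymbol\beta}-\bar{\boldsymbol\beta}=\frac1m\sum_j\widehat w_j\boldsymbol\Sigma_j^{-1/2}(\bar{\mathbf z}_j^{\rm ls}-\boldsymbol\theta_j)+\frac1m\sum_j(c_j\widehat w_j-1)\boldsymbol\beta_j .
$$

Given the weights, the first sum satisfies Lemma E.1(i) with $\tau^2\lesssim\sum_j\widehat w_j^2/(m^2n)$. Moreover, $E\widehat w_j^2\lesssim1+V^2$. The second sum has independent terms, so its expected squared $\ell_2$ norm is $O(B^2+V^2/m)$. □

*Proof of Lemma F.4:* If $D\le2$, then $d_0=d_k=p$ and all three quantities vanish. Suppose $D>2$. Lemma E.2(ii) gives $\|Q(d_0)\|_r\lesssim(s/n)\log(eD)\lesssim\rho$.

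Put $y=\max(1,m/D^{k-1})$, so that $D/y\le D^k/m$. When $y<D$,

$$
\psi_k\ge(s/n)\log\{1+(D/y)^{1/(2k)}\}\gtrsim(s/n)\log(eD/y). \tag{I.1}
$$

Lemma E.2(ii) then gives $\|Q(d_k)\|_r\lesssim\psi_k$. When $y\ge D$, we have $d_k=p$ and $Q(d_k)=0$.

We turn to $T_k$. Let $\boldsymbol\Pi\preceq\mathbf I-\boldsymbol\Pi_{d_0}$ be a projection of rank at most $d$ determined by the screening fold. Conditioning on that fold, Lemma E.2(i) and (D.1) give, for every fixed $r$,

$$
\|\bar{\mathbf z}_i^{\mathrm T}\boldsymbol\Pi\bar{\mathbf z}_i'\|_r\lesssim\rho+(\rho/n)^{1/2}+d^{1/2}/n\lesssim\rho+d^{1/2}/n .
$$

Telescope the difference of products defining $T_k$. Each of the $k$ resulting terms has one factor with $\boldsymbol\Pi=\boldsymbol\Pi_{d_k}-\boldsymbol\Pi_{d_0}$. By Hölder's inequality and $\rho\le p^{1/2}/n$,

$$
\|T_k\|_r\lesssim(\rho+d_k^{1/2}/n)(p^{1/2}/n)^{k-1}\lesssim(p^{1/2}/n)^k. \tag{I.2}
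$$

If $y=1$, then $T_k=0$. If $y\ge D$, then $m\ge D^k$ and $\psi_k\ge(\log2)p^{1/2}/(nm^{1/(2k)})$, so (I.2) is $O(m^{1/2}\psi_k^k)$.

Finally, suppose $1<y<D$. Then $m=yD^{k-1}$ and $d_k^{1/2}\lesssim sy^{1/2}$. Also

$$
\log(eD)\le(1+\log y)\log(eD/y)\le2y^{1/2}\log(eD/y).
$$

The first bound in (I.2), followed by (I.1), gives

$$
\|T_k\|_r\lesssim m^{1/2}(s/n)^k\log(eD/y)\lesssim m^{1/2}\psi_k^k.\qquad\square
$$

*Proof of Lemma H.5:* Reparametrize by $(a,v,\lambda)=(a,\kappa^{-2},\sigma/\kappa)$. Let

$$
h(y)=\kappa E\phi(\kappa y+\sigma\eta),
$$

which is the density of $v^{1/2}\zeta-\lambda\eta$ for an independent standard normal $\zeta$. Every derivative of $\phi(\kappa y+\sigma\eta)$ in $(y,\vartheta)$ is bounded in $\eta$, locally uniformly on $\mathbb C\times(0,\infty)^3$. So $h$ is smooth in $\vartheta$, and both $h$ and its parameter derivatives are entire in $y$. Since $M_l=2ah^{(l-1)}(0)$, the sequence $(M_l)$ and its parameter derivatives determine $ah$ and its parameter derivatives.

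**Injectivity.** The function $ah$ determines $a$ by integration. It then determines $e^{-vu^2/2}\varphi(\lambda u)$, where $\varphi$ is the characteristic function of $-\eta$. Suppose two parameters with $\lambda<\lambda'$ give the same function. Then $\varphi(u)=e^{-bu^2}\varphi(\tau u)$ for some real $b$, where $\tau=\lambda/\lambda'<1$. Iteration yields $\varphi(u)=\exp\{-bu^2/(1-\tau^2)\}$, which is excluded. Thus $\lambda$, and hence $v$, are determined.

**Full rank.** The heat equation and scaling give

$$
\partial_vh=h''/2,\qquad \lambda\,\partial_\lambda h=-(yh)'-vh''.
$$

It suffices to show that $h$, $(yh)'$ and $h''$ are linearly independent. Integrating a linear relation among them gives

$$
b_0\int_{-\infty}^yh+b_1yh(y)+b_2h'(y)=b_3 .
$$

Both $h$ and $h'$ are integrable. Hence $(b_0\int_{-\infty}^yh-b_3)/y$ is integrable on $|y|\ge1$. The left tail forces $b_3=0$, and the right tail then forces $b_0=0$.

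If $b_2\ne0$, the remaining equation makes $h$ a centered normal density. Then $\varphi(u)=e^{-bu^2}$ for some $b$, which is again excluded. Therefore $b_2=b_1=0$.

**Finitely many moments suffice.** Take a compact box $\Theta'\subset(0,\infty)^3$ containing $\Theta$ in its interior. By full rank, each point has a neighborhood on which finitely many $M_l$ form an injective immersion. By injectivity, each pair of distinct points has a neighborhood on which one $M_l$ separates the two members. A finite subcover of $\Theta'\times\Theta'$ gives $J$ such that $(M_1,\ldots,M_J)$ is an injective immersion on $\Theta'$.

By compactness, this map embeds the interior of $\Theta'$. The smooth function $1/\{2aE\phi(\sigma\eta)\}$, viewed on the embedded submanifold, extends to a neighborhood of it. Multiplying by a cutoff equal to one on the image of $\Theta$ gives $\Gamma$. □

## References

Beyhum, J., G. Dhaene, C. Pakel, and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. *arXiv:2605.05037*.

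Birgé, L. (2005). A new lower bound for multiple hypothesis testing. *IEEE Transactions on Information Theory 51*, 1611–1615.

Chen, C. and L. Zhu (2023). Distributed decoding from heterogeneous 1-bit compressive measurements. *Journal of Computational and Graphical Statistics 32*.

Chen, C., L. Zhu, and Z. Zhu (n.d.). Efficient decoding from heterogeneous 1-bit compressive measurements over networks, and its Supplementary Material.

Collier, O., L. Comminges, and A. B. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics 45*, 923–958.

Derumigny, A. and J. Schmidt-Hieber (2023). On lower bounds for the bias-variance trade-off. *Annals of Statistics 51*. arXiv:2006.00278.

Ge, L., D. Halpern, G. Kehne, and Y. Vorobeychik (2026). Linear social choice with few queries: A moment-based approach. *arXiv:2603.19510*.

Hahn, J. and W. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica 72*, 1295–1319.

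Huang, J., Y. Jiao, X. Lu, and L. Zhu (2018). Robust decoding from 1-bit compressive sampling with ordinary and regularized least squares. *SIAM Journal on Scientific Computing 40*, A2062–A2086.

Ingster, Y. I., A. B. Tsybakov, and N. Verzelen (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics 4*, 1476–1526.

Koltchinskii, V. and M. Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. *arXiv:2310.16129*.

Lee, J. D., Q. Liu, Y. Sun, and J. E. Taylor (2017). Communication-efficient sparse regression. *Journal of Machine Learning Research 18*(5), 1–30.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields 113*, 221–253.

Li, E., Q. Qin, Y. Sun, and L. Zhu (2025). Distributed reconstruction from compressive measurements: Nonconvexity and heterogeneity. *arXiv:2504.19919*.

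Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica 16*, 1–32.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica 18*, 375–389.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421. Institute of Mathematical Statistics.
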